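\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\calG}{\mathcal{G}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\bf Broadcast Gossip Averaging with a Degree-Plus-Diameter Time Constant on Random Geometric Graphs with Collisions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a linear broadcast gossip algorithm that converges to the exact average on connected undirected graphs when packets are lost in collisions and never acknowledged. A packet carries one real number. Nodes count time slots, and they know the success probabilities of their incoming links, the maximum degree $\Delta$, and a constant-factor estimate of the normalized spectral gap $\xi_2$. They store one number per neighbor and logarithmically many others, and they use no routes, locations or transmission schedule. On a random geometric graph with $n$ nodes and radius $r\ge 20\sqrt{\log n/n}$, with high probability, the algorithm run over slotted ALOHA reaches relative mean squared error $\delta$ in $O((nr^2+1/r)\log(2/\delta))$ slots. This holds for destructive collisions and for Rayleigh fading with capture. The time constant is thus the sum of the degree and the diameter, whereas earlier accelerated nearest-neighbor algorithms give their product. For $\delta\le n^{-2}$, both terms are necessary for every algorithm using the same links and channel. On densely covered networks of any shape the time constant is $O(\Delta+\xi_2^{-1/2}\log^2(4/\xi_2))$. On arbitrary connected undirected graphs it is $O(\Delta+\sqrt{\Delta/\xi_2})$, which is optimal in the worst case for this channel.
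\end{abstract}

\section{Introduction}

In a gossip algorithm every node of a network repeats one local rule, and the network computes an average without building a tree or electing leaders~\cite{BO06}. The price is time. On the geometric graphs that model wireless networks, gossip between neighbors has remained much slower than organized aggregation.

Broadcast gossip~\cite{AY09} tries to recover this time from the medium, since one transmission can update a whole neighborhood. The original algorithm does gain a factor of the degree over pairwise gossip, and it survives collisions~\cite{FF11}, but its limit is random. Wu and Rabbat~\cite{WR12} obtain the exact average by adding companion variables. Their conservation law requires every packet to arrive, and the rate they derive no longer contains the factor of the degree. They ask how to set the perturbation parameter on random geometric graphs, and what happens under collisions and capture.

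We show that, on undirected graphs, exactness and tolerance of collisions are compatible with acceleration, and that on random geometric graphs the full factor of the degree can be kept as well. A synchronous accelerated iteration advances by one hop after every node has heard all of its neighbors. The algorithm given here advances by one hop after a typical node has heard a constant number of them. Its time constant, meaning the number of slots per constant-factor reduction of the error, is of the order of the degree plus the diameter.

\subsection{Related Work}

Broadcast gossip is due to Aysal et al.~\cite{AY09}. Fagnani and Frasca~\cite{FF11} determine its rate and study a version with collisions; neither version is exact. Exactness can be restored by companion variables~\cite{FA11,CA12,WR12} or by taking the ratio of two iterations~\cite{IU13}. Running sums make the ratio method robust to losses, using memory for each neighbor~\cite{HA16,BCS17}. Greedy gossip with eavesdropping~\cite{US10} also stores overheard values and uses them to select pairwise exchanges. None of these works establishes an accelerated rate.

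Momentum reduces the number of synchronous rounds to the order of the inverse square root of the spectral gap~\cite{OR10}. Even et al.~\cite{EV21} obtain a corresponding rate for asynchronous pairwise gossip with a common clock. On a random geometric graph both bounds amount to order $n/r$ transmissions per constant-factor reduction. Interference limits the network to order $r^{-2}$ simultaneous transmissions, so the time is the product of the degree and the diameter.

Other approaches use additional capabilities. Geographic gossip~\cite{DI08} and path averaging~\cite{BE10} use locations and reliable multihop exchanges, and the latter needs only order $n$ transmissions. Nazer et al.~\cite{NA11} let the physical layer add simultaneous signals. Kamath and Manjunath~\cite{KA08} compute a \emph{maximum} over ALOHA in time of the order of the diameter at the connectivity radius, without any structure. A maximum, unlike an average, is unaffected when a value is counted several times.

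The ingredients of our algorithm have known origins. Its estimator of the Laplacian is that of SAGA~\cite{DE14}, and variance reduction is combined with momentum in~\cite{AZ18}. Its mean dynamics, without the filters introduced below, are a variant of proportional-integral consensus~\cite{FR06}. Memory on several time scales is used to accelerate stochastic gradient descent under sampling noise in~\cite{YV25,YA25}. Our estimate for slow eigenvectors follows the approach to vertex spectral measures in~\cite{LO18}.

\subsection{Contributions and Paper Organization}

Section~\ref{sec:framework} describes the model and the algorithm. Section~\ref{sec:moment} gives a general condition for convergence in the second moment, with an explicit rate. Section~\ref{sec:general} applies it to arbitrary connected undirected graphs and gains a factor of up to $\sqrt\Delta$ over synchronous acceleration. Section~\ref{sec:dense} shows that on densely covered networks interference costs only an additive term, up to logarithmic factors that disappear for a square region.

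Our main result, Theorem~\ref{thm:rgg} in Section~\ref{sec:rgg}, treats random geometric graphs with $r\ge20\sqrt{\log n/n}$. It gives a time constant of $O(nr^2+1/r)$ slots over ALOHA, and $O(n+r^{-3})$ broadcasts when one random node transmits at a time. Section~\ref{sec:lower} proves lower bounds that also apply to nonlinear algorithms with unbounded packets. Section~\ref{sec:perf} compares the rates with earlier ones, and Section~\ref{sec:conclusion} concludes.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\one$ for the vector of ones. A fixed constant $K\ge2$ appears in the assumptions. The symbol $C$, whose value may change between lines, and the constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on $K$ and on the fixed channel constants. ``With high probability'' refers to the node positions as $n\to\infty$.

\section{Framework for Broadcast Gossip with Collisions}\label{sec:framework}

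\subsection{Network Model}

The network is a graph $\calG=(\calV,\calE)$ with $n\ge2$ nodes. The ordered pair $(j,k)\in\calE$ is the link on which $j$ listens to $k$. Packets are received only on these links, and they identify their sender.

\begin{assumption}\label{as:graph}
The graph $\calG$ is connected, and $(j,k)\in\calE$ if and only if $(k,j)\in\calE$.
\end{assumption}

Let $\calN_j$ be the set of neighbors of $j$, let $\Delta$ be the maximum degree, and let $L$ be the unweighted Laplacian. The eigenvalues of $\Lambda=L/\Delta$ are $0=\xi_1<\xi_2\le\dots\le\xi_n\le2$. For $f\in\mathbb R^n$ and $u\in\mathbb R^{\calE}$, put
\[
(\nabla f)_{jk}=f_j-f_k,\qquad \|u\|_{\calE}^2=\frac1\Delta\sum_{(j,k)\in\calE}u_{jk}^2,
\]
so that $\|\nabla f\|_{\calE}^2=2f^T\Lambda f$.

\subsection{Distributed Averaging}

Node $j$ holds an input $x_j(0)$ and reports an estimate $\hat x_j(t)$ of $\bar x=\frac1n\sum_jx_j(0)$. For $0<\delta<1$, the averaging time $T(\delta)$ is the least $t$ such that
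\[
\E\|\hat x(t)-\bar x\one\|^2\le\delta\,\|x(0)-\bar x\one\|^2\qquad\text{for all }x(0).
\]
Real numbers are stored and transmitted exactly.

\subsection{Time and Channel Model}

Time is divided into slots. Let $\chi_{jk}(t)=1$ if $j$ accepts a packet from $k$ in slot $t$, and $\chi_{jk}(t)=0$ otherwise. The sender never learns this value.

\begin{assumption}\label{as:channel}
The arrays $\chi(t)$ are independent and identically distributed over time and do not depend on the inputs. A node accepts at most one packet per slot, and $\E\chi_{jk}(t)=p>0$ for every $(j,k)\in\calE$.
\end{assumption}

It follows that $p\Delta\le1$. Receptions within a slot may be dependent. Unequal and asymmetric success probabilities $p_{jk}\ge p$ are covered if each receiver knows them: node $j$ accepts a decoded packet from $k$ with probability $p/p_{jk}$.

In the \emph{single-broadcaster model}, used in~\cite{AY09,WR12}, one uniformly chosen node transmits in each slot and all its neighbors receive, so $p=1/n$. Section~\ref{sec:rgg} describes ALOHA channels, for which $p=\Theta(1/\Delta)$. In contrast to~\cite{WR12}, our nodes must be able to count slots.

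\subsection{Broadcast Gossip Updates}

Put $\theta_i=2^{-i}$. The parameters are a gain $\epsilon>0$, an integer $M\ge0$, and weights $\mu_0,\dots,\mu_M$, subject to
\begin{equation}\label{eq:constraints}
\frac{\xi_2}{K}\le\theta_M^2<2\xi_2,\qquad
\mu_i\ge\mu_i^0:=\frac18\Big(\theta_i+\frac{\theta_M}{\theta_i}\Big),\qquad
\sum_{i=0}^M\mu_i\le1.
\end{equation}
Such an $M$ exists because $K\ge2$, and $\sum_i\mu_i^0\le\frac12$. Define
\[
c_i=\mu_i\theta_i,\qquad h=\epsilon p\Delta,\qquad
\kappa=\min\Big\{\frac{h\theta_M}{1152},\frac p4\Big\}.
\]
We will repeatedly use
\begin{equation}\label{eq:ci}
(\theta_i^2+\theta_M)/8\le c_i\le\theta_i.
\end{equation}

Node $j$ keeps its input, a state $x_j$, a companion variable $y_j$, filters $z_{0,j},\dots,z_{M,j}$, the output $\hat x_j$, and a number $g_{jk}$ for each neighbor $k$. Initially $y_j=g_{jk}=0$ and $z_{i,j}=\hat x_j=x_j(0)$. When $j$ transmits, it sends $q_j=x_j+y_j$. Let
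\[
d_{jk}=q_j-q_k-g_{jk},
\]
which $j$ can evaluate whenever it hears $k$. Writing a superscript $+$ for the value in the next slot, every node sets
\begin{align}
x_j^+&=x_j-h\Big[\theta_M\big(x_j-x_j(0)\big)+\sum_{i=0}^Mc_i(x_j-z_{i,j})
+\frac1\Delta\sum_{k\in\calN_j}g_{jk}\Big]-\epsilon\sum_{k\in\calN_j}\chi_{jk}d_{jk},\label{eq:x}\\
y_j^+&=y_j+hx_j,\\
z_{i,j}^+&=z_{i,j}+h\theta_i(x_j-z_{i,j}),\\
g_{jk}^+&=g_{jk}+\chi_{jk}d_{jk},\label{eq:g}\\
\hat x_j^+&=(1-\kappa)\hat x_j+\kappa x_j.\label{eq:out}
\end{align}

Thus $g_{jk}$ is the value of $q_j-q_k$ when $j$ last heard $k$. At equilibrium every $d_{jk}$ is zero, so a lost packet has no effect. Away from equilibrium, the pair $(x,y)$ behaves like a wave on the graph, and the random receptions feed noise into it. Filter $i$ removes energy from oscillations with frequency near $h\theta_i$.

\section{Convergence in the Second Moment}\label{sec:moment}

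For $0\le i\le M$, \emph{band} $i$ consists of the eigenvalues of $\Lambda$ in $(\theta_i^2/2,\,2\theta_i^2]$. We also assign the eigenvalue $0$ to band $M$. By~\eqref{eq:constraints}, each eigenvalue lies in exactly one band. Let $\Pi_i$ be the orthogonal projector onto the eigenvectors of band $i$. For a fixed $d\in\mathbb R^{\calE}$, define the reception noise $\nu(d)\in\mathbb R^n$ by
\[
\nu(d)_j=\sum_{k\in\calN_j}(\chi_{jk}-p)d_{jk}.
\]
Since $j$ accepts at most one packet, $\E\,\nu(d)_j^2\le p\sum_kd_{jk}^2$, and so
\begin{equation}\label{eq:trace}
\E\|\nu(d)\|^2\le p\Delta\|d\|_{\calE}^2.
\end{equation}
All of our upper bounds follow from the next result.

\begin{theorem}\label{thm:master}
Let Assumptions~\ref{as:graph} and~\ref{as:channel} and the constraints~\eqref{eq:constraints} hold. Suppose that positive numbers $w_0,\dots,w_M$ and $B$ satisfy
\begin{align}
w_ic_i&\ge\theta_i^2+\min\{1,(\epsilon\Delta\theta_i)^2\}&&\text{for all }i,\label{eq:cond1}\\
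\sum_iw_i\,\E\|\Pi_i\nu(d)\|^2&\le B\,p\Delta\|d\|_{\calE}^2&&\text{for all }d\in\mathbb R^{\calE}.\label{eq:cond2}
\end{align}
If $\epsilon\le10^{-5}\min\{1,1/B\}$, then for all $t\ge0$,
\[
\E\|\hat x(t)-\bar x\one\|^2\le\Gamma(1-\kappa)^t\|x(0)-\bar x\one\|^2,\qquad
\Gamma=1+\frac{\theta_M\max_iw_i+\kappa/p}{\min_iw_ic_i}.
\]
\end{theorem}

\begin{remark}
In each application below $\Gamma\le10$, and therefore
\begin{equation}\label{eq:time}
T(\delta)=O\Big(\frac1p\Big(1+\frac1{\epsilon\Delta\sqrt{\xi_2}}\Big)\log\frac2\delta\Big).
\end{equation}
The expected squared errors are summable, so $\hat x(t)\to\bar x\one$ almost surely. The initialization enters the proof only through the prefactor. The algorithm therefore recovers from an arbitrary one-time corruption of its variables, provided that the stored inputs are intact.
\end{remark}

\subsection{Preliminaries and the Plan}

Let $y^*$ be the solution of $\Lambda y^*=\theta_M(x(0)-\bar x\one)$ orthogonal to $\one$. Define the errors
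\[
e=x-\bar x\one,\qquad\eta=y-y^*-ht\bar x\one,\qquad\zeta_i=z_i-\bar x\one.
\]
Since $h/\Delta=\epsilon p$, the stored differences cancel from the conditional mean of~\eqref{eq:x}. We obtain
\begin{equation}\label{eq:errors}
\begin{gathered}
e^+=e-h\Big[(\theta_MI+\Lambda)e+\sum_lc_l(e-\zeta_l)+\Lambda\eta\Big]-\epsilon\nu(d),\\
\eta^+=\eta+he,\qquad\zeta_l^+=\zeta_l+h\theta_l(e-\zeta_l).
\end{gathered}
\end{equation}
Apart from the noise, this system decouples in an orthonormal eigenbasis of $\Lambda$. We first construct a Lyapunov function for one mode. We then bound the error in the stored differences, and finally show that the dissipation exceeds the noise.

\subsection{A Single Mode}

Fix an eigenvalue $\xi$ in band $i$. In this subsection, $v=(e,\eta,\zeta_0,\dots,\zeta_M)$ denotes the scalar coordinates along one eigenvector. The noiseless update is $v\mapsto v+hA_\xi v$, where $\dot v=A_\xi v$ is the system
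\[
\dot e=-F-\xi\eta,\qquad\dot\eta=e,\qquad\dot\zeta_l=\theta_l(e-\zeta_l),\qquad
F=(\theta_M+\xi)e+\sum_lc_l(e-\zeta_l).
\]
Put $Q_\xi=e^2+\xi\eta^2$ and $U_\xi=Q_\xi+\sum_l\mu_l\zeta_l^2$.

\begin{lemma}\label{lem:mode}
There is a quadratic form $V_\xi$, in which $e^2$ has coefficient $15$, such that $12U_\xi\le V_\xi\le18U_\xi$ and, for $0<h\le1/2304$,
\[
V_\xi(v+hA_\xi v)\le\Big(1-\frac{h\theta_M}{1152}\Big)V_\xi(v)-\frac{hc_i}{8}Q_\xi(v).
\]
\end{lemma}

\begin{proof}
Differentiation gives $\dot U_\xi=-2D$, where
\[
D=(\theta_M+\xi)e^2+\sum_lc_l(e-\zeta_l)^2.
\]
Suppose first that $\xi>0$, so that $\theta_i^2/2<\xi\le2\theta_i^2$. Define
\[
P=e+\sum_{l<i}\mu_l\zeta_l-3\zeta_i,\qquad V_\xi=15U_\xi+c_iP\eta.
\]
By Cauchy--Schwarz, $P^2\le(11/\mu_i)(e^2+\sum_l\mu_l\zeta_l^2)$. Hence
$c_i|P\eta|\le\frac12c_i\sqrt{11/(\mu_i\xi)}\,U_\xi\le3U_\xi$, which proves the two-sided bound.

We have $P=(\sum_{l<i}\mu_l-2)e+R_1$ and $\dot P=-\xi\eta-R_2$, where
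\begin{align*}
R_1&=3(e-\zeta_i)-\sum_{l<i}\mu_l(e-\zeta_l),\\
R_2&=(\theta_M+\xi)e+(c_i+3\theta_i)(e-\zeta_i)+\sum_{l>i}c_l(e-\zeta_l).
\end{align*}
Cauchy--Schwarz and $c_i\le\theta_i$ give
\begin{align*}
R_1^2&\le\Big(\frac9{c_i}+\sum_{l<i}\frac{\mu_l}{\theta_l}\Big)D\le\frac{10D}{c_i},\\
R_2^2&\le\Big(\theta_M+\xi+\frac{16\theta_i^2}{c_i}+\sum_{l>i}c_l\Big)D
\le\Big(4\theta_i+\frac{16\theta_i^2}{c_i}\Big)D\le\frac{20\theta_i^2D}{c_i}.
\end{align*}
It follows that
\[
\frac{d}{dt}(P\eta)\le-e^2+R_1e-\xi\eta^2-R_2\eta
\le-\frac{Q_\xi}2+\frac{R_1^2}2+\frac{R_2^2}{2\xi}\le-\frac{Q_\xi}2+\frac{25D}{c_i},
\]
and therefore
\begin{equation}\label{eq:Vdot}
\dot V_\xi\le-5D-c_iQ_\xi/2.
\end{equation}
If $\xi=0$, take $V_\xi=15U_\xi$. Then~\eqref{eq:Vdot} holds because $D\ge\theta_Me^2\ge c_MQ_\xi$.

It remains to pass to discrete time. In both cases $F^2\le(\theta_M+\xi+\sum_lc_l)D\le4D$, and $\xi\le16c_i$ by~\eqref{eq:ci}. Thus
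\[
U_\xi(A_\xi v)=(F+\xi\eta)^2+\xi e^2+\sum_lc_l\theta_l(e-\zeta_l)^2\le9D+32c_iQ_\xi.
\]
Using $V_\xi\le18U_\xi$ and $h\le1/2304$, we get
\[
V_\xi(v+hA_\xi v)=V_\xi+h\dot V_\xi+h^2V_\xi(A_\xi v)\le V_\xi-h(4D+c_iQ_\xi/4).
\]
Finally, $\zeta_l^2\le2e^2+2(e-\zeta_l)^2$ and~\eqref{eq:ci} give $\theta_MU_\xi\le8c_iQ_\xi+2D$. Hence $\theta_MV_\xi/1152\le c_iQ_\xi/8+D$, and the claim follows.
\end{proof}

\subsection{The Stored Differences}

We return to vectors. Summing over the eigenbasis, with $i$ denoting the band of $\xi$, define
\[
V=\sum_\xi w_iV_\xi,\qquad Q=\sum_\xi w_ic_iQ_\xi.
\]
Call band $i$ \emph{slow} if $\epsilon\Delta\theta_i\le1$. Equivalently, its frequency $h\theta_i$ is at most the rate $p$ at which $g$ is refreshed. Let $\Pi_s$ be the sum of the slow projectors, and put
\[
u=g-\nabla(y^*+\Pi_s\eta).
\]
Write $\E_t$ for expectation conditional on the receptions before slot $t$.

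\begin{lemma}\label{lem:table}
If~\eqref{eq:cond1} holds, then
\[
\|d\|_{\calE}^2\le16Q+2\|u\|_{\calE}^2,\qquad
\E_t\|u^+\|_{\calE}^2\le(1-p/2)\|u\|_{\calE}^2+24pQ.
\]
\end{lemma}

\begin{proof}
Let $f=e+(I-\Pi_s)\eta$. Then $d=\nabla f-u$, and~\eqref{eq:g} gives, entry by entry,
\[
u^+=(1-\chi)u+\chi\nabla f-h\nabla\Pi_se.
\]
A mode in band $i$ contributes at most $8\theta_i^2e^2$ to $\|\nabla f\|_{\calE}^2$, plus $4\xi\eta^2$ if the band is not slow. A slow mode contributes at most $4\theta_i^2e^2$ to $\|\nabla\Pi_se\|_{\calE}^2$. By~\eqref{eq:cond1},
\[
\|\nabla f\|_{\calE}^2\le8Q,\qquad(\epsilon\Delta)^2\|\nabla\Pi_se\|_{\calE}^2\le4Q.
\]
The first claim follows. For the second, use $(a+b)^2\le(1+p/2)a^2+(3/p)b^2$ and $h=\epsilon p\Delta$:
\[
\E_t\|u^+\|_{\calE}^2\le(1+p/2)\big[(1-p)\|u\|_{\calE}^2+8pQ\big]+12pQ
\le(1-p/2)\|u\|_{\calE}^2+24pQ.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:master}}

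Since $h\le\epsilon$, Lemma~\ref{lem:mode} applies. The noise in~\eqref{eq:errors} has conditional mean zero and enters only $e$. It therefore adds exactly $15\epsilon^2\sum_iw_i\E_t\|\Pi_i\nu(d)\|^2$ to $\E_tV^+$. By~\eqref{eq:cond2}, Lemma~\ref{lem:table} and $\epsilon B\le10^{-5}$,
\begin{align*}
\E_tV^+&\le(1-\kappa)V-\frac h8Q+15\epsilon Bh\big(16Q+2\|u\|_{\calE}^2\big)\\
&\le(1-\kappa)V-\frac{3h}{32}Q+\frac h{3072}\|u\|_{\calE}^2.
\end{align*}
Put $\hat e=\hat x-\bar x\one$ and $\psi=\min_iw_ic_i$, so that $\psi\|e\|^2\le Q$. By~\eqref{eq:out} and convexity, $\|\hat e^+\|^2\le(1-\kappa)\|\hat e\|^2+\kappa Q/\psi$. Consider
\[
\Phi=V+\frac h{768p}\|u\|_{\calE}^2+\frac{h\psi}{16\kappa}\|\hat e\|^2.
\]
In the resulting bound on $\E_t\Phi^+$, the coefficient of $hQ$ is $-\frac3{32}+\frac1{32}+\frac1{16}=0$. The coefficient of $\|u\|_{\calE}^2$ is $(1-p/4)h/(768p)$. Hence $\E_t\Phi^+\le(1-\kappa)\Phi$.

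Initially $\zeta_l=\hat e=e(0)$ and $\eta=-y^*$. In a mode with $\xi>0$, we have $\xi\eta^2=\theta_M^2e^2/\xi\le2e^2$. Thus $U_\xi\le4e^2$ in every mode, and $V(0)\le72(\max_iw_i)\|e(0)\|^2$. Moreover, $u(0)=-\nabla(I-\Pi_s)y^*$, so $\|u(0)\|_{\calE}^2\le4\|e(0)\|^2$. Therefore
\[
\E\|\hat e(t)\|^2\le(1-\kappa)^t\Big(1+\frac{1152\kappa\max_iw_i}{h\psi}+\frac{\kappa}{12p\psi}\Big)\|e(0)\|^2.
\]
Since $1152\kappa\le h\theta_M$, the theorem follows.\qed

\section{Arbitrary Connected Graphs}\label{sec:general}

Our first choice of parameters needs no information about how the noise is divided among the bands.

\begin{theorem}\label{thm:general}
Let Assumptions~\ref{as:graph} and~\ref{as:channel} hold, and choose $M$ as in~\eqref{eq:constraints}. Set $\epsilon=10^{-6}/\sqrt\Delta$ and $\mu_i=\mu_i^0+\frac18\min\{\epsilon\Delta\theta_i,(\epsilon\Delta\theta_i)^{-1}\}$. Then
\[
T(\delta)=O\Big(\frac1p\Big(1+\frac1{\sqrt{\Delta\xi_2}}\Big)\log\frac2\delta\Big).
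\]
\end{theorem}

\begin{proof}
The minima form two geometric sequences, each with sum at most $2$, so~\eqref{eq:constraints} holds. We have
\[
c_i\ge\frac{\theta_i^2}8+\frac{\min\{1,(\epsilon\Delta\theta_i)^2\}}{8\epsilon\Delta}.
\]
Take $w_i=B=8\max\{1,\epsilon\Delta\}$ for all $i$. Then~\eqref{eq:cond1} holds, \eqref{eq:cond2} follows from~\eqref{eq:trace}, and $\epsilon B\le8\cdot10^{-6}$. Since $\min_iw_ic_i\ge B\theta_M/8$ and $\kappa/p\le\epsilon\Delta\theta_M\le B\theta_M/8$, we have $\Gamma\le10$. Now apply~\eqref{eq:time}.
\end{proof}

When $p=\Theta(1/\Delta)$, the time constant is $O(\Delta+\sqrt{\Delta/\xi_2})$. For comparison, one synchronous round takes at least $\Delta$ slots, so the usual $\xi_2^{-1/2}$ accelerated rounds take $\Delta/\sqrt{\xi_2}$ slots.

\section{Densely Covered Networks}\label{sec:dense}

A much larger gain $\epsilon$ is possible if little of the noise reaches the eigenvectors with small eigenvalues. The next two assumptions ensure this. The first holds for the single-broadcaster model and for ALOHA, as shown in Section~\ref{sec:rgg}.

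\begin{assumption}\label{as:local}
The covariance matrix $\Sigma$ of $(\chi_{jk})_{(j,k)\in\calE}$ satisfies $\|\Sigma\|\le Kp\Delta$.
\end{assumption}

\begin{assumption}\label{as:cells}
The nodes can be partitioned into $N$ cells, each containing at least $\Delta/K$ nodes. There is a connected graph $\calH$ on the cells such that distinct nodes in the same cell or in adjacent cells are neighbors in $\calG$.
\end{assumption}

We call a network satisfying Assumption~\ref{as:cells} \emph{densely covered}. The graph $\calH$ is arbitrary, so the region may contain holes and long corridors. The cells are used only in the analysis.

\begin{theorem}\label{thm:dense}
Let Assumptions~\ref{as:graph}--\ref{as:cells} hold, and choose $M$ as in~\eqref{eq:constraints}. There is $\epsilon_0>0$, depending only on $K$, with the following properties.
\begin{enumerate}
\item[(a)] If $\mu_i=\mu_i^0+\frac1{2(M+1)}$ and $\epsilon=\epsilon_0/(M+1)^2$, then
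\[
T(\delta)=O\Big(\frac1p\Big(1+\frac{\log^2(4/\xi_2)}{\Delta\sqrt{\xi_2}}\Big)\log\frac2\delta\Big).
\]
\item[(b)] If $\calH$ is a square grid, $\mu_i=\mu_i^0+\frac18\sqrt{\theta_i}$ and $\epsilon=\epsilon_0$, then the same bound holds with $\log^2(4/\xi_2)$ replaced by $1$.
\end{enumerate}
\end{theorem}

When $p=\Theta(1/\Delta)$, the time constant in (a) is $O(\Delta+\xi_2^{-1/2}\log^2(4/\xi_2))$. Apart from the additive term and the logarithms, this is the time that synchronous acceleration would need if every node could hear all of its neighbors in every slot. The proof rests on one lemma.

\begin{lemma}\label{lem:slow}
Under the assumptions of Theorem~\ref{thm:dense},
\begin{equation}\label{eq:rho}
\E\|\Pi_i\nu(d)\|^2\le C\rho_i\,p\Delta\|d\|_{\calE}^2
\end{equation}
with $\rho_i=\theta_i$. If $\calH$ is a square grid, then~\eqref{eq:rho} holds with $\rho_i=(i+1)\theta_i^2$, and $\xi_2\ge1/(CN)$.
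\end{lemma}

\begin{proof}
Let $f$ be a unit vector with $f^T\Lambda f\le\xi$. Write $\bar f_A$ for its mean on a cell $A$ and $A(j)$ for the cell of $j$. Let $J$ be the sum of $(\bar f_A-\bar f_{A'})^2$ over the edges of $\calH$. The edges inside $A$ contribute $|A|\sum_{j\in A}(f_j-\bar f_A)^2$ to $f^TLf$. Those between adjacent cells contribute at least $|A||A'|(\bar f_A-\bar f_{A'})^2$. Together with $\|f\|=1$, this gives
\begin{equation}\label{eq:cells}
\sum_j(f_j-\bar f_{A(j)})^2\le K\xi,\qquad J\le\frac{K^2\xi}\Delta,\qquad\sum_A\bar f_A^2\le\frac K\Delta.
\end{equation}

For a connected set $S$ of cells, let $\bar f_S$ be the unweighted mean of their cell means. For $A\in S$,
\begin{equation}\label{eq:res}
(\bar f_A-\bar f_S)^2\le R_SJ
\end{equation}
holds with $R_S=|S|$, by Cauchy--Schwarz along paths in $S$. If $S$ is an $\ell\times\ell$ grid, it holds with $R_S=C\log(2\ell)$. Indeed, the orthonormal cosine eigenvectors of that grid, indexed by $0\le a,b<\ell$, have entries bounded by $2/\ell$ and eigenvalues at least $4(a^2+b^2)/\ell^2$. Cauchy--Schwarz in this basis gives~\eqref{eq:res} with the factor $\sum_{(a,b)\ne(0,0)}(a^2+b^2)^{-1}$.

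First take $f$ to be an eigenvector for $\xi_2$ and $S$ to be the set of all cells. Since $f\perp\one$ and each cell has at most $2\Delta$ nodes,
\[
1\le\sum_j(f_j-\bar f_S)^2\le K\xi_2+2\Delta\sum_A(\bar f_A-\bar f_S)^2.
\]
The last sum is at most $N^2J$ by~\eqref{eq:res}. For a square grid it is at most $NJ$, by the eigenvalue bound just stated. Thus $1\le CN^2\xi_2$ in general and $1\le CN\xi_2$ for a grid. By~\eqref{eq:constraints}, we obtain $1/N\le C\theta_M$ and $1/N\le C\theta_M^2$, respectively.

Next let $f$ be any unit vector in the range of $\Pi_i$, so that we may take $\xi=2\theta_i^2$. Given a cell $A$, choose a connected set $S\ni A$ of $\min\{N,2^i\}$ cells. In the grid case choose instead a square of side $\min\{\sqrt N,2^i\}$ containing $A$. By~\eqref{eq:cells} and~\eqref{eq:res},
\[
\bar f_A^2\le2\bar f_S^2+2R_SJ\le\frac C\Delta\Big(\frac1{|S|}+R_S\theta_i^2\Big)\le\frac{C\rho_i}\Delta.
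\]
Every degree is at least $\max\{1,\Delta/K-1\}\ge\Delta/(2K)$. The first bound in~\eqref{eq:cells} therefore yields
\begin{equation}\label{eq:nbhd}
\frac1{|\calN_j|}\sum_{k\in\calN_j}f_k^2\le\frac{4K\theta_i^2}{|\calN_j|}+2\max_A\bar f_A^2\le\frac{C\rho_i}\Delta.
\end{equation}

If $\theta_i^2>1/(8K)$, then~\eqref{eq:rho} already follows from~\eqref{eq:trace}. Otherwise fix $j$, and choose $f$ to maximize $|f_j|$ among unit vectors in the range of $\Pi_i$. Then $f_j^2=[\Pi_i]_{jj}$. In the identity
\[
f_j=\frac1{|\calN_j|}\sum_{k\in\calN_j}f_k+\frac\Delta{|\calN_j|}(\Lambda f)_j,
\]
the vector $\Lambda f$ lies in the same range and has norm at most $2\theta_i^2$. By maximality, the last term has absolute value at most $4K\theta_i^2|f_j|\le|f_j|/2$. Hence~\eqref{eq:nbhd} gives $[\Pi_i]_{jj}\le C\rho_i/\Delta$. Finally, summing over an orthonormal basis $\{\phi\}$ of the range,
\[
\E\|\Pi_i\nu(d)\|^2=\sum_\phi\operatorname{Var}\Big(\sum_{(j,k)}\chi_{jk}d_{jk}\phi_j\Big)
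\le\|\Sigma\|\sum_{(j,k)}d_{jk}^2[\Pi_i]_{jj}\le C\rho_i\,p\Delta\|d\|_{\calE}^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
Both choices of $\mu$ satisfy~\eqref{eq:constraints}. Take $w_i=2/c_i$. Then~\eqref{eq:cond1} holds, and~\eqref{eq:ci} gives $\Gamma\le1+(16+\frac14)/2<10$. By Lemma~\ref{lem:slow}, condition~\eqref{eq:cond2} holds with
\[
B=C\sum_{i=0}^M\frac{\rho_i}{\mu_i\theta_i}.
\]
This is $O((M+1)^2)$ in case (a), and $O(\sum_i(i+1)2^{-i/2})=O(1)$ in case (b). Theorem~\ref{thm:master} therefore applies if $\epsilon_0$ is small enough. The bounds follow from~\eqref{eq:time} and $M+1=O(\log(4/\xi_2))$.
\end{proof}

\section{Random Geometric Graphs}\label{sec:rgg}

\subsection{ALOHA Channels}

In each slot, let every node transmit independently with probability $\alpha=1/(2\Delta)$, and let $s_k$ indicate that $k$ transmits. We use the following class of \emph{ALOHA channels}, defined on any graph. Given $s$, the outcomes at different receivers are independent, each receiver decodes at most one packet, and
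\begin{equation}\label{eq:aloha}
\Pr(j\text{ decodes }k\mid s)=b_{jk}\,s_k\prod_{l\ne k}(1-s_la_{jkl}),\qquad(j,k)\in\calE.
\end{equation}
For a fixed constant $K_0$, we require $1/K_0\le b_{jk}\le1$ and $0\le a_{jkl}\le\bar a_{jl}\le1$, where every row and column of $(\bar a_{jl})$ sums to at most $K_0\Delta$. Three examples are the following.

\emph{Collisions}~\cite{FF11}. A packet is lost if the receiver or another of its neighbors transmits. Here $b_{jk}=1$, and $a_{jkl}$ indicates that $l\in\calN_j\cup\{j\}$. This is an ALOHA channel on every graph, with $K_0=2$. A node can compute its success probabilities from its own degree.

\emph{Guard zone}. The nodes lie in the plane and links have length at most $r$. A packet is lost if any other transmitter, including the receiver itself, is within distance $2r$ of the receiver.

\emph{Rayleigh fading with capture}. In the same planar setting, the powers received at $j$ from transmitters $l$ are independent exponential variables with means $\gamma_{jl}=(r/\operatorname{dist}(j,l))^\beta$. They are also independent across receivers and slots. A silent node decodes a neighbor whose power exceeds $\tau$ times the sum of the interference and a noise power $\sigma$. The constants $\beta>2$, $\tau\ge1$ and $\sigma\ge0$ are fixed. Integrating over the powers, as in~\cite{BA06}, gives~\eqref{eq:aloha} with $a_{jkj}=1$ and
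\[
b_{jk}=\exp(-\tau\sigma/\gamma_{jk})\ge\exp(-\tau\sigma),\qquad
a_{jkl}=\frac{\tau\gamma_{jl}}{\gamma_{jk}+\tau\gamma_{jl}}\le\min\{1,\tau\gamma_{jl}\}\quad(l\ne j).
\]

\begin{lemma}\label{lem:aloha}
The single-broadcaster model satisfies Assumptions~\ref{as:channel} and~\ref{as:local}. So does every ALOHA channel, after the receivers equalize their acceptance probabilities, with $p=\alpha\exp(-K_0)/K_0$ and with $K$ depending only on $K_0$.
\end{lemma}

\begin{proof}
For a single broadcaster,
$\operatorname{Var}(\sum\chi_{jk}d_{jk})\le\frac1n\sum_k(\sum_{j\in\calN_k}d_{jk})^2\le p\Delta\sum d_{jk}^2$.

For ALOHA, $p_{jk}=\alpha b_{jk}\prod_{l\ne k}(1-\alpha a_{jkl})\ge p$, since $1-x\ge\exp(-2x)$ on $[0,\frac12]$. Equalization only decreases the factors $b_{jk}$. We bound the absolute sum of row $(j,k)$ of $\Sigma$. At most $2\Delta$ entries $(j',k')$ have $j'=j$ or $k'=k$, and each is at most $p$ in absolute value.

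For any other entry, both $\E[\chi_{jk}\chi_{j'k'}]$ and $\E\chi_{jk}\,\E\chi_{j'k'}$ equal $\alpha^2b_{jk}b_{j'k'}$ times a product of numbers in $[0,1]$, one for each node $l$. For $l=k'$, the two factors are $1-a_{jkk'}$ and $1-\alpha a_{jkk'}$, and the case $l=k$ is symmetric. For any other $l$, they differ by $\alpha(1-\alpha)a_{jkl}a_{j'k'l}$. Hence
\[
|\operatorname{Cov}(\chi_{jk},\chi_{j'k'})|\le\alpha^2\Big(\bar a_{jk'}+\bar a_{j'k}+\alpha\sum_l\bar a_{jl}\bar a_{j'l}\Big).
\]
The sum over $(j',k')\in\calE$ is at most $\alpha^2(2K_0\Delta^2+\alpha K_0^2\Delta^3)=O(1)$. Since $\Sigma$ is symmetric and $p\Delta$ is a positive constant, $\|\Sigma\|=O(p\Delta)$.
\end{proof}

\subsection{The Averaging Time}

Place $n$ nodes independently and uniformly in the unit square, and join those at distance at most $r$.

\begin{theorem}\label{thm:rgg}
Let $20\sqrt{\log n/n}\le r\le1$. There are constants $M_0$ and $\epsilon_0>0$, depending only on the channel constants, such that the following holds with high probability. Run the algorithm with
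\[
M=\lceil\log_2(1/r)\rceil+M_0,\qquad\mu_i=\mu_i^0+\tfrac18\sqrt{\theta_i},\qquad\epsilon=\epsilon_0.
\]
On any ALOHA channel, including each of the three examples above,
\[
T(\delta)=O\big((nr^2+1/r)\log(2/\delta)\big).
\]
In the single-broadcaster model, $T(\delta)=O\big((n+r^{-3})\log(2/\delta)\big)$.
\end{theorem}

\begin{proof}
Divide the square into $N=m^2$ equal cells, where $m=\lceil\sqrt5/r\rceil\le4/r$. Nodes in one cell, or in two cells sharing a side, are neighbors. Each cell has expected population $n/N\ge25\log n$. By Chernoff's bound, with high probability every cell has between $n/(2N)$ and $2n/N$ nodes, and the leftmost and rightmost strips of width $\frac14$ each have at least $n/8$ nodes. We work on this event.

A disc of radius $2r$ meets $O(1)$ cells. Hence $\Delta=\Theta(nr^2)$, Assumption~\ref{as:cells} holds with a square grid, and the guard zone model is an ALOHA channel. At distances between $ar$ and $(a+1)r$ from a given node there are $O((a+1)\Delta)$ nodes. Since $\sum_{a\ge1}(a+1)a^{-\beta}<\infty$, the fading model is also an ALOHA channel.

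Lemma~\ref{lem:slow}, applied with any $M$ satisfying~\eqref{eq:constraints}, gives $\xi_2=\Omega(r^2)$. If $f$ is the centered vector of horizontal coordinates, then $f^T\Lambda f\le nr^2/2$, while the two strips give $\|f\|^2\ge n/128$. Thus $\xi_2=\Theta(r^2)$. The stated $M$ therefore satisfies~\eqref{eq:constraints} for a suitable $M_0$, after enlarging $K$. Apply Lemma~\ref{lem:aloha} and Theorem~\ref{thm:dense}(b), with $p=\Theta(1/\Delta)$ or $p=1/n$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

In this section an algorithm may be nonlinear, know the graph, use shared randomness, and send packets of any size. We require only that the pattern of transmissions and receptions be independent of the inputs. A \emph{chain} is a walk in $\calG$ along which packets are decoded in strictly increasing slots.

\begin{lemma}\label{lem:chain}
Let $S,S'\subset\calV$ be disjoint. Suppose that, with probability at least $\pi$, no chain leads from $S$ to $S'$ in the first $t$ slots. Then $T(\delta)>t$ whenever $\delta<\pi|S||S'|/n^2$.
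\end{lemma}

\begin{proof}
Use the same randomness for the two inputs equal to $+1$ or to $-1$ on $S$ and to zero elsewhere. Their averages are $\pm|S|/n$. In the absence of a chain, a node of $S'$ produces the same output in both runs, so the mean of its two squared errors is at least $|S|^2/n^2$. At any time up to $t$, one of the inputs therefore has expected total squared error at least $\pi|S'||S|^2/n^2$. Its initial squared error is at most $|S|$.
\end{proof}

We say that the \emph{access rate} is $\alpha$ if the slots are independent and each node transmits with probability $\alpha\le\frac12$ in each slot. The single-broadcaster model has access rate $1/n$. For this model and for ALOHA, $\alpha=\Theta(p)$.

\begin{proposition}\label{prop:rgg}
For the graphs of Theorem~\ref{thm:rgg}, with high probability, every algorithm satisfies the following bounds.
\begin{enumerate}
\item[(a)] For any schedule, $T(\delta)\ge1/(2r)$ if $\delta\le1/200$.
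\item[(b)] For any schedule in the guard zone model, $T(\delta)=\Omega(nr^2)$ if $\delta\le1/(4n)$.
\item[(c)] With access rate $\alpha$, $T(\delta)=\Omega(\alpha^{-1}\log(1/\delta))$ if $\delta\le n^{-2}$.
\item[(d)] In the single-broadcaster model, $T(\delta)=\Omega(r^{-3})$ if $r\le n^{-1/3}$ and $\delta\le1/200$.
\end{enumerate}
\end{proposition}

\begin{proof}
We apply Lemma~\ref{lem:chain} on the event used in the proof of Theorem~\ref{thm:rgg}. For (a) and (d), let $S$ and $S'$ be the two strips. A chain between them has at least $\ell=\lceil1/(2r)\rceil$ steps, which proves (a). With access rate $\alpha$, the probability of a chain of $\ell$ steps within $t$ slots is at most
\[
n\Delta^\ell\binom t\ell\alpha^\ell\le n(3\alpha\Delta t/\ell)^\ell.
\]
For $t\le\ell/(6\alpha\Delta)$, $r\le n^{-1/3}$ and large $n$, this is at most $\frac12$. Taking $\alpha=1/n$ proves (d).

For (b) and (c), let $S$ be a single node and $S'$ its complement. In the guard zone model, at most one node per cell is decoded in a slot. After $t\le n/(2N)$ slots, some fixed node therefore remains unheard with probability at least $\frac12$. This proves (b). With access rate $\alpha$, a given node is silent for $t$ slots with probability at least $\exp(-2\alpha t)$. The lemma applies whenever this exceeds $2n\delta$. Since $2n\delta\le\delta^{1/4}$ for $n\ge4$ and $\delta\le n^{-2}$, part (c) follows.
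\end{proof}

For $r\le n^{-1/3}$, both bounds of Theorem~\ref{thm:rgg} are thus optimal up to a constant at each fixed accuracy $\delta\le1/200$. For $r\ge n^{-1/3}$, they are optimal up to a constant, including the logarithm, for all $\delta\le n^{-2}$. In the guard zone model, even a centrally designed schedule can save at most a factor $O(\log(1/\delta))$ when $\delta\le1/(4n)$.

The next example shows that Theorem~\ref{thm:general} is tight and that Theorem~\ref{thm:dense} fails without Assumption~\ref{as:cells}.

\begin{proposition}
For $s\ge2$ and $\ell\ge1$, arrange $3\ell$ cliques of size $s+1$ in a row, with consecutive cliques sharing one node and all shared nodes distinct. Then $\Delta=2s$ and $\Delta\xi_2\ge1/(24\ell^2)$. With access rate $\alpha$, every algorithm satisfies
\[
T(1/20)\ge\frac\ell{6\alpha}=\Omega\Big(\frac1\alpha\Big(1+\frac1{\sqrt{\Delta\xi_2}}\Big)\Big).
\]
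\end{proposition}

\begin{proof}
For two nodes in one clique, $(f_j-f_k)^2$ is at most $2/s$ times the contribution of that clique to $f^TLf$. By Cauchy--Schwarz, any two nodes satisfy $(f_j-f_k)^2\le(6\ell/s)f^TLf$. Since $n\le4\ell s$, a unit vector $f\perp\one$ satisfies $1\le\sum_j(f_j-f_k)^2\le24\ell^2f^TLf$.

Let $S$ and $S'$ be the unions of the first and last $\ell$ cliques. Each has at least $n/3$ nodes. A chain from $S$ to $S'$ requires $\ell$ specified shared nodes to transmit in order. For $t\le\ell/(6\alpha)$, this has probability at most $\binom t\ell\alpha^\ell\le\frac12$. Apply Lemma~\ref{lem:chain}.
\end{proof}

\section{Performance Comparison}\label{sec:perf}

Table~\ref{tab} evaluates the known rates at $\Delta=\Theta(nr^2)$ and $\xi_2=\Theta(r^2)$. ALOHA makes $\Theta(r^{-2})$ transmissions per slot on average, so both parts of Theorem~\ref{thm:rgg} give the same entry.

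\begin{table}[h]
\centering
\begin{tabular}{llc}
\hline
Algorithm & Limit & Transmissions\\
\hline
Pairwise gossip~\cite{BO06} & average & $n/r^2$\\
Broadcast gossip~\cite{AY09,FF11} & random & $1/r^4$\\
Companion variables, tuned mean dynamics~\cite{WR12} & fixed weighted average & $n/r^2$\\
Synchronous or pairwise momentum~\cite{OR10,EV21} & average & $n/r$\\
Theorem~\ref{thm:rgg}, with or without collisions & average & $n+1/r^3$\\
\hline
\end{tabular}
\caption{Order of the bounds on transmissions per constant-factor error reduction, for nearest-neighbor algorithms on random geometric graphs. The third row is the variant for which~\cite{WR12} derives a rate.}
\label{tab}
\end{table}

The improvement over earlier accelerated algorithms is of order $\min\{nr^2,1/r\}$. This is $\log n$ at the connectivity scale and $n^{1/3}$ at $r=n^{-1/3}$. The comparison is asymptotic. Our constants are very conservative, and we report no simulations.

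\section{Conclusion and future work}\label{sec:conclusion}

A linear rule with one number per packet computes the exact average over a collision channel on any connected undirected graph. On random geometric graphs with $r\ge20\sqrt{\log n/n}$, a constant gain and $\log_2(1/r)+O(1)$ local filters give a time constant of the order of the degree plus the diameter. Two facts account for this rate. Reception noise has little weight on slowly varying eigenvectors, and the filters damp the remaining modes without slowing the computation by more than a constant factor.

The analysis uses symmetric neighbor relations, a common slot length, and exact knowledge of the incoming link probabilities. It remains open whether the same rate is possible when these probabilities are estimated online, or on geometric digraphs where one-way links are essential. We also do not know whether the logarithms in Theorem~\ref{thm:dense}(a), or the memory for each neighbor, can be avoided.

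\end{document}
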